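# Limits of Regularized Gradient Feedback in Hamilton–Jacobi Reachability with Soft Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Soft-constrained Hamilton–Jacobi reachability certifies that a task can be completed while the time spent outside a recommended region stays within a budget. In computation, the indicator that measures this time is replaced by a ramp of width $\epsilon$, and a controller is read off the gradient of the regularized value function. This paper shows that accuracy of the value function does not carry over to that controller. Consider any $C^1$ input-affine system with box-shaped input sets whose control and disturbance vector fields are all nonzero at some state. We construct a short horizon, moving convex constraints, and an open set of initial conditions that are strictly certified for an arbitrarily small fraction of the horizon as budget. The value error on this set is $O(\epsilon)$. Nevertheless, for every small $\epsilon$, a constant disturbance makes the gradient feedback violate the soft constraint for almost the entire horizon. If the controller is given the true remaining budget, it also violates the hard constraint. The zero disturbance suffices under a mild condition on control authority, and the failure persists under perturbations of the dynamics and of the constraint level. For a monotone regularization that takes the value $\theta<1$ on the constraint boundary, the budget is exceeded by a factor approaching $1/\theta$. This matches the factor implied by meeting the regularized specification.

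## I. Introduction

A reachability certificate is useful to the extent that a controller can realize it. In Hamilton–Jacobi (HJ) reachability, one value function supplies both: its sign identifies the certified states, and its gradient selects the control [2].

Mballo, Lee, and Tomlin [1] extended this methodology to soft constraints, which may be violated for at most $Q$ time units. An auxiliary state records the remaining budget. Because its dynamics contain an indicator function, they replace the indicator by a ramp of width $\epsilon$ and study the convergence of the resulting value $W_\epsilon$ to the exact value $W$. They then use the gradient of $W_\epsilon$ as a feedback law and test it in simulation against worst-case disturbances. Their theorems concern values and sets. The natural strengthening would say that the feedback also respects the budget, up to an error that vanishes with $\epsilon$.

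This paper shows that no such strengthening is possible, even where $W_\epsilon$ converges at a linear rate. The regularized game charges little for shallow violations. A controller that expects a strong disturbance can therefore find it worthwhile to push slightly past the soft limit. If the strong disturbance arrives, it returns the state to the recommended region. If it does not, the state stays outside, and the true budget is consumed at full rate.

### A. Contributions

1. For every system satisfying Assumption 1, we construct a task with moving convex constraints in which the feedback of [1] exceeds a strictly sufficient budget by any prescribed factor. With exact budget measurement, it also violates the hard constraint (Theorem 1). The task does not depend on $\epsilon$, and the failure is stable under perturbation.

2. The lower bound covers every continuous, piecewise $C^1$, monotone profile with a bounded transition layer and boundary value $\theta<1$. It rules out every factor below $1/\theta$. Meeting the regularized specification yields exactly that factor, so a safe design must place the whole layer inside the recommended region (Theorem 2).

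3. We explain why the effect is easy to miss. In our construction, the feedback passes the usual test in which the disturbance also follows the gradient (Proposition 1). Without a disturbance, minimizers of the ramp cost overspend by only $O(\epsilon)$ on average over the constraint level (Proposition 2).

### B. Related Work

**HJ reachability** for reach–avoid games with time-varying constraints is developed in [2]. The budget formulation of [1] is extended to graded violation costs in [3]. Hirsch *et al.* [4] show that the winner of a reachability game can be misidentified on the zero level set of the value function. In the present paper, the value is strictly negative and the winner is identified correctly. The failure occurs in the synthesis of the controller.

**Minimal time crisis problems** [5] are the one-player counterpart of the budget problem. Their regularization and the convergence of regularized optimal solutions are studied in [6]. A single player never has to respond to an opponent who plays suboptimally, and that is the situation exploited here.

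**Approximate feedback synthesis** is analyzed in [7] for control problems with nonsmooth values, and numerically in [8] for a game with discontinuous optimal strategies. We use standard tools: verification along characteristics, limits of sampled strategies [9], sliding motions [10], and an envelope argument [11]. We know of no earlier lower bound on the violation time of regularized feedback. None of the convergence statements of [1] is used in the proofs.

## II. Problem Formulation

### A. Dynamics and Strategies

Consider the system
$$
\dot x=f(x,a,b)=F(x)+\sum_{i=1}^{m_a}a_iG_i(x)+\sum_{j=1}^{m_b}b_jK_j(x),\qquad x\in\mathbb R^n. \tag{1}
$$
Player A chooses the control $a\in\mathbb A=[-1,1]^{m_a}$, and Player B chooses the disturbance $b\in\mathbb B=[-1,1]^{m_b}$. Let $\mathcal A_t$ denote the measurable controls on $[t,T]$, and let $\Delta_t$ denote the nonanticipative maps from controls to disturbance signals.

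**Assumption 1.** We have $m_a,m_b\ge1$. The fields $F,G_i,K_j$ are $C^1$ and bounded, with bounded derivatives. At some state $x_*$, all $G_i(x_*)$ and all $K_j(x_*)$ are nonzero.

The disturbance may be arbitrarily weak, and the system may be fully actuated.

### B. Constraints and Value Functions

Fix any norm on $\mathbb R^n$. The target $\mathbb T_t$, the hard set $\mathbb C_{1,t}$, and the soft set $\mathbb C_{2,t}$ are compact and Lipschitz in $t$ for the Hausdorff distance. Their signed distance functions are $g(t,\cdot)$, $c_1(t,\cdot)$, and $c_2(t,\cdot)$. For convex sets, these agree with the space–time distances of [1] when time is given a large enough weight in the norm.

The violation time of a trajectory that starts at time $t$ is
$$
\nu(s)=\int_t^s\mathbf 1_{\{c_2(s',x(s'))>0\}}\,ds'.
$$
The trajectory *completes the task with budget $Q$* if, at some time $\tau\le T$, it lies in $\mathbb T_\tau\cap\mathbb C_{2,\tau}$, has not yet left the hard set, and satisfies $\nu(\tau)\le Q$.

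For a running cost $h$, define the payoff
$$
J_h=\min_{\tau\in[t,T]}\max\Big\{\max_{s\in[t,\tau]}c_1(s,x(s)),\ c_2(\tau,x(\tau)),\ \int_t^\tau h(s,x(s))\,ds-z,\ g(\tau,x(\tau))\Big\}. \tag{2}
$$
The exact value is $W(t,x,z)=\sup_{\delta\in\Delta_t}\inf_{a\in\mathcal A_t}J_h$ with $h=\mathbf 1_{\{c_2>0\}}$.

**Definition 1.** A *profile* is a continuous, nondecreasing, piecewise $C^1$ function $\varphi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Its *boundary value* is $\theta=\varphi(0)$. The regularized value $W_\epsilon$ is the value of (2) with $h_\epsilon=\varphi(c_2/\epsilon)$.

The profile of [1] is the outer ramp $\varphi^-(s)=\min\{1,\max\{0,s\}\}$, for which $\theta=0$. A centered profile has $\theta=1/2$. The inner ramp $\varphi^+(s)=\varphi^-(s+1)$ has $\theta=1$. Since (2) is monotone in $h$, the values for the two ramps satisfy
$$
W_\epsilon^-\le W\le W_\epsilon^+. \tag{3}
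$$
An *offset* $r$ of the constraint level means that $c_2$ is replaced by $c_2-r$ throughout.

### C. Gradient Feedback

Call $(t,x,z)$ *regular* if $W_\epsilon$ is $C^1$ near it and $\nabla_xW_\epsilon\cdot G_i\ne0$ for all $i$. At a regular point, the Hamiltonian has the unique minimizer
$$
a_i=-\operatorname{sign}\big(\nabla_xW_\epsilon\cdot G_i(x)\big). \tag{4}
$$
The controller also needs a value for $z$. It can use the *regularized monitor* $z=Q-\int h_\epsilon$ or the *exact monitor* $z=Q-\nu$. Either may be clipped at zero. Since $h_\epsilon\ge\theta$ outside the soft set, the next definition covers all of these choices.

**Definition 2.** A *gradient trajectory* with budget $Q$ is a trajectory of (1), together with a continuous function $z$, such that
$$
Q-T\le z(s)\le\max\{0,\,Q-\theta\nu(s)\}, \tag{5}
$$
and such that (4) holds at almost every time at which $(s,x(s),z(s))$ is regular. It is *exactly monitored* if also $z(s)\le\max\{0,Q-\nu(s)\}$.

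The control is unrestricted at points that are not regular. A lower bound for gradient trajectories therefore holds for every rule used to break ties or resolve nonsmoothness.

## III. Limitation of Regularized Gradient Feedback

A scalar calculation, not needed in the proofs, shows the mechanism. Let $\dot y=a+b-1$ with $|a|,|b|\le2$, and let the soft limit be $y\le0$. Under optimal play the inputs cancel, so $\dot y=-1$. Suppose that one unit of height now saves $\kappa<1$ units of violation time later. With the outer ramp, the cost-to-go for $y\le\epsilon$ is
$$
\text{const}-\kappa(t+y)+\frac{\max\{0,y\}^2}{2\epsilon}.
$$
Its derivative in $y$ changes sign at $y=\kappa\epsilon$. When $b=0$, the feedback brings the state to this height and holds it there. The regularized budget then decreases at rate $\kappa$, whereas the true budget decreases at rate one. Neither rate depends on $\epsilon$.

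The main result shows that every system satisfying Assumption 1 admits this behavior.

**Theorem 1.** *Let Assumption 1 hold, let $\varphi$ be a profile with $\theta<1$, and let $0<\lambda<(1-\theta)/2$. There exist a horizon $T>0$, convex sets $\mathbb T_t,\mathbb C_{1,t},\mathbb C_{2,t}$, a budget*
$$
0<Q\le(\theta+\lambda)T,
$$
*a nonempty open set $\mathcal U\subset(0,T)\times\mathbb R^n$, a constant $b^0\in\mathbb B$, and numbers $\epsilon_0,\zeta,C>0$ such that the following hold for all $\epsilon\in(0,\epsilon_0]$ and all $(t,x)\in\mathcal U$.*

1. *At $(t,x,Q)$, both $W$ and $W_\epsilon$ are at most $-\zeta$, and $|W-W_\epsilon|\le C\epsilon$. A sampled state feedback completes the task with budget $Q$ against every disturbance signal.*
2. *Under $b\equiv b^0$, every gradient trajectory from $(t,x)$ violates the soft constraint for more than $(1-\lambda)T$ time units before it can reach the target.*
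3. *Under $b\equiv b^0$, every exactly monitored gradient trajectory from $(t,x)$ also leaves the hard set by a distance of at least $\zeta$ before it can reach the target.*

*These statements remain true, with the same data, for all offsets $|r|\le\epsilon_0$ and all vector fields sufficiently $C^1$-close to $F,G_i,K_j$. One can take $b^0=0$ if some covector $p$ satisfies*
$$
2\sum_i|p\cdot G_i(x_*)|>\sum_j|p\cdot K_j(x_*)|. \tag{6}
$$

*Proof:* See Appendices A–C.

The ratio of violation time to budget exceeds $(1-\lambda)/(\theta+\lambda)$. Hence no guarantee $\nu\le\Gamma Q$ with $\Gamma<1/\theta$ holds for all tasks, even for one fixed system and in the limit $\epsilon\to0$. For the ramp of [1], no finite $\Gamma$ works. Requiring $W_\epsilon$ to be negative by a margin that vanishes with $\epsilon$ does not help, because $\zeta$ is independent of $\epsilon$.

Statement 3 shows that an exact budget measurement makes the outcome worse. Once the budget is spent, the budget term in (2) is positive and dominates the hard-constraint term. The gradient then drives the state across the hard boundary in order to shorten a later soft violation.

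**Remark 1.** Fix $\epsilon$ and implement (4) by sample-and-hold, with any of the monitors above. As the sampling period tends to zero, the trajectories have uniformly convergent subsequences. Each limit is a gradient trajectory: the regular set is open, (4) is locally constant on it, the dynamics are affine in the inputs, and $\nu$ is lower semicontinuous. Exact monitoring is preserved for the same reason. Thus gradient trajectories exist. Statements 2 and 3 also hold for all sufficiently small sampling periods, with $\zeta/2$ in place of $\zeta$.

A test against the computed worst-case disturbance does not reveal the failure.

**Proposition 1.** *In the construction of Theorem 1, let the controller use the regularized or the exact monitor. Suppose that Player B uses $b_j=\operatorname{sign}(\nabla_xW_\epsilon\cdot K_j)$ at every regular point at which these products are nonzero. Then every resulting gradient trajectory from $\mathcal U$ completes the task with budget $Q$.*

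*Proof:* See Appendix D.

## IV. Guarantees That Survive Regularization

Say that a trajectory *completes the regularized task* if it completes the task with $\int h_\epsilon$ in place of $\nu$. This is the specification that a controller synthesized from $W_\epsilon$ is designed to meet.

**Theorem 2.** *For any task, the following hold.*

1. *If $\theta>0$, a trajectory that completes the regularized task with budget $Q$ completes the original task with budget $Q/\theta$.*
2. *Fix $(t,x,Q)$. For almost every offset $r$, the inner ramp satisfies $0\le W_\epsilon^+-W=O(\epsilon)$ at $(t,x,Q)$ as $\epsilon\to0$.*

*Proof:* See Appendix E.

The first statement is elementary. Theorem 1 shows that following the gradient, even of a very accurate value function, gives no better factor. Only profiles with $\theta=1$ preserve the budget, and they amount to the familiar practice of constraint tightening. By the second statement, this tightening typically costs $O(\epsilon)$ in value.

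In the construction of Theorem 1, the feedback minimizes the regularized violation time, and it overspends by a fixed amount for a whole interval of offsets. This cannot happen to a single player.

**Proposition 2.** *Use the outer ramp and remove the disturbance. Fix a nonempty family of trajectories with stopping times, independent of the offset. One example is the family that starts at $(t,x)$, respects the hard constraint, and stops in the target. There is a function $E_\epsilon\ge0$ with $\int_{\mathbb R}E_\epsilon(r)\,dr\le\epsilon T$ and the following property. For almost every offset $r$, the violation time of every minimizer of $\int h_\epsilon$ over the family exceeds the infimum of the violation times by at most $E_\epsilon(r)$.*

*Proof:* See Appendix F.

## V. Examples

### A. The Point-Mass Vehicle

The first model in [1] has vertical acceleration $60a+10b-9.8$, with $|a|,|b|\le1$. After its drift is cut off outside a bounded region, it satisfies Assumption 1. Condition (6) holds with $p\cdot x$ equal to the vertical speed, so Theorem 1 applies in still air.

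The soft limit constructed in Appendix A is a bound on vertical speed that initially rises at any chosen rate strictly between $40.2$ and $50.2\ \mathrm{m/s^2}$. The vehicle can follow such a limit in still air, but not against the strongest wind. The theorem also applies with any smaller positive wind bound. These constraints differ from those simulated in [1], and we make no claim about those particular runs.

### B. Constant Vector Fields

The horizon is taken short only to keep the vector fields nearly constant. If they are constant, the construction works for every horizon. For the scalar system of Section III and the outer ramp, one can therefore have $T=1000$, a certified budget $Q\le1$, and more than $999$ time units of violation under zero disturbance, for every sufficiently small $\epsilon$.

## VI. Conclusion

For every system satisfying Assumption 1, there are tasks in which the regularized value function certifies the correct states with error $O(\epsilon)$, while its gradient feedback exceeds the budget by nearly $1/\theta$. With an exact monitor, the same feedback violates the hard constraint. Regularizations that agree in the limit as approximations of the value can thus behave very differently as controllers. Among the profiles considered here, a budget guarantee requires the full cost to be charged at the boundary of the soft set.

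## Appendix

### A. Construction for Theorem 1

*Step 1: A moving coordinate.* Translate $x_*$ to the origin. Choose a covector $p$ of dual norm one such that all $p\cdot G_i(0)$ and $p\cdot K_j(0)$ are nonzero. If (6) can be satisfied, choose $p$ to satisfy it as well; this is possible because (6) is an open condition. After changing the signs of some inputs, all these products are positive. Put
$$
\alpha=\sum_ip\cdot G_i(0),\qquad\beta=\sum_jp\cdot K_j(0),\qquad a^\pm=\pm(1,\dots,1),\qquad b^-=-(1,\dots,1).
$$
Let $\vartheta=0$ if $2\alpha>\beta$, and $\vartheta=1$ otherwise. Set $b^0=\vartheta(1,\dots,1)$. In both cases we can choose $d$ with
$$
\max\{0,2\beta-2\alpha\}<d<(1+\vartheta)\beta.
$$
Define
$$
w=p\cdot F(0)+\alpha-\beta+d,\qquad y=\frac{p\cdot x-wt}{d},\qquad v(x,a,b)=\frac{p\cdot f(x,a,b)-w}{d}.
$$
Then $\dot y=v$ along trajectories, and $v(0,a^+,b^-)=-1$. By the choice of $d$, there is $\gamma\in(0,1]$ with $v(0,a^+,b^0)>\gamma$ and $v(0,a^-,b)<-\gamma$ for all $b$. Fix
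$$
\bar f>\sup\|f\|,\qquad V=\max\Big\{1,\frac1d,\frac{\bar f+|w|}{d}\Big\},\qquad N=1+\frac{10}{1-\theta}+\frac2\gamma.
$$

*Step 2: Parameters.* For $\eta,L>0$, set
$$
\kappa=\theta+\eta,\qquad\rho=\frac{\eta}{21V},\qquad M=\frac{7V}{\rho},\qquad m=\frac{10V\eta L}{\gamma},\qquad t_1=\frac{3\eta L}{\gamma},
$$
$$
T_1=L+Nm,\qquad T_2=T_1+\rho L,\qquad T=T_1+2\rho L,\qquad S=T_1+2m,\qquad Q=\kappa S+3\eta L.
$$
The ratios of these times to $L$ do not depend on $L$. As $\eta\to0$, we have $T/L\to1$, $S/L\to1$, $Q/L\to\theta$, and $t_1/L\to0$. Fix $\eta$ so small that
$$
\kappa\le\frac{1+\theta}{2},\qquad S\le2L,\qquad Q\le(\theta+\lambda)T<(1-\lambda)T<L-t_1. \tag{7}
$$
We will use the consequences $T\le2L$, $\;210\rho L\le10\eta L\le m\le L$, and $dm\ge10\eta L/\gamma$.

The tube $\mathcal D=\{(t,x):0\le t\le T,\ \|x\|<dL+\bar ft\}$ is forward invariant under all inputs. On it, $|v|\le V$ and $|y|\le3VL$.

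Let $\Lambda>\sup\|D_xf\|$. Take $L$ so small that the following hold on the closure of $\mathcal D$, for all $b\in\mathbb B$ and all $X\in\{G_i,K_j\}$:
$$
|v(x,a^+,b^-)+1|<\rho,\qquad v(x,a^+,b^0)>\gamma,\qquad v(x,a^-,b)<-\gamma, \tag{8}
$$
$$
(e^{\Lambda T}-1)\|X(x)\|<\rho\,p\cdot X(x). \tag{9}
$$
From here on, the dynamics enter only through (8), (9), and the bounds $\bar f$ and $\Lambda$. These strict inequalities persist under $C^1$-small perturbations, so the proof covers perturbed fields as well.

Put $\epsilon_0=d\rho L$. For $0<\epsilon\le\epsilon_0$ and $|r|\le\epsilon_0$, write $\bar\epsilon=\epsilon/d$ and $\bar r=r/d$. Both are at most $\rho L$ in absolute value.

*Step 3: The sets.* Define an upper and a lower limit by
$$
u(t)=\bar r+M\max\{0,t-L\},\qquad
\ell(t)=2m-\bar r-\begin{cases}(1/\kappa-1)(T_1-t),&t\le T_1,\\ M(t-T_1),&t\ge T_1.\end{cases}
$$
The upper limit is level until time $L$ and is then lifted. The lower limit forms a ridge with its peak at time $T_1$. Let $k(t)$ equal $7VL$ on $[0,T_2]$ and decrease linearly to $-4VL$ at time $T$.

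With $r=0$, define the soft set by $y\in[\ell(t),u(t)]$, the hard set by $y\in[-R,m]$, and the target by $y\in[k(t),R]$. In each case also require $\|\Pi x\|\le R$, where $\Pi$ is a linear projection onto $\ker p$. For large $R$, these sets are compact, convex, and Lipschitz in time. Writing $c_2$ for $c_2-r$ from now on, we have on $\mathcal D$
$$
c_1=d(y-m),\qquad c_2=d\max\{y-u,\ \ell-y\},\qquad g=d(k-y).
$$

Since $(1/\kappa-1)(N-1)\ge5$ and $M\rho L=7VL$,
$$
\ell\le-2m\ \text{ on }[0,L+m],\qquad u\ge4VL\ \text{ on }[L+m,T],\qquad\ell\le-4VL\ \text{ on }[T_2,T]. \tag{10}
$$
Also $\ell\le3m$ and $u\ge-\rho L$ at all times. Hence $u-\ell\ge m\ge2\bar\epsilon$, and on $\mathcal D$
$$
h_\epsilon=\varphi\Big(\frac{y-u}{\bar\epsilon}\Big)+\varphi\Big(\frac{\ell-y}{\bar\epsilon}\Big).
$$
Finally, (10) and $|y|\le3VL$ give, on $\mathcal D$,
$$
g\ge2T\ \text{ for }t\le T_2,\qquad c_2\le-dm\ \text{ and }\ h_\epsilon=0\ \text{ for }t\ge T_2,\qquad g\le-dm\ \text{ for }t=T. \tag{11}
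$$
In particular, the target cannot be reached before $T_2$.

### B. Identification of the Regularized Value

For $(t,x)\in\mathcal D$, let $\psi(s)$ be the trajectory from $(t,x)$ with the constant inputs $(a^+,b^-)$, and let $Y(s)$ be its $y$-coordinate. Define
$$
\Phi(t,x)=\int_t^Th_\epsilon(s,\psi(s))\,ds.
$$
By (8), $Y-u$ decreases at rate at least $1-\rho$. The function $\ell-Y$ increases at a rate in $[1/\kappa-\rho,\,1/\kappa+\rho]$ before $T_1$, and decreases at rate at least $M-2$ afterwards. The arguments of $\varphi$ therefore meet its breakpoints at only finitely many times. By dominated convergence, $\Phi$ is $C^1$ and can be differentiated under the integral sign. It satisfies
$$
\partial_t\Phi+\nabla\Phi\cdot f(x,a^+,b^-)+h_\epsilon=0.
$$

Introduce the nonnegative quantities
$$
I^+=\frac1{\bar\epsilon}\int_t^T\varphi'\Big(\frac{Y-u}{\bar\epsilon}\Big)ds,\qquad I^-=\frac1{\bar\epsilon}\int_t^T\varphi'\Big(\frac{\ell-Y}{\bar\epsilon}\Big)ds.
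$$
For $X\in\{G_i,K_j\}$, put $\omega_X=p\cdot X(x)/d>0$ and $\sigma_X=-\nabla\Phi\cdot X/\omega_X$. Grönwall's inequality gives $\|D_x\psi-\mathrm{Id}\|\le e^{\Lambda T}-1$. By (9), the derivative of $Y(s)$ in the direction $X(x)$ thus lies in $[(1-\rho)\omega_X,(1+\rho)\omega_X]$. Consequently,
$$
|\sigma_X-(I^--I^+)|\le\rho(I^-+I^+). \tag{12}
$$
Along any trajectory in $\mathcal D$, for almost every time,
$$
\frac{d\Phi}{ds}+h_\epsilon=\sum_i\sigma_{G_i}\omega_{G_i}(1-a_i)-\sum_j\sigma_{K_j}\omega_{K_j}(1+b_j). \tag{13}
$$
The key condition is
$$
I^--I^+\ge8V\rho\,(I^-+I^+). \tag{14}
$$
By (12), it implies that every $\sigma_X$ is nonnegative, and positive if $I^->0$. It holds whenever $I^+=0$, because $8V\rho<1$.

**Lemma 1.** *Use any profile. Let $(t,x)\in\mathcal D$ have coordinate $y=y_*$. Suppose that (14) holds at all points of $\mathcal D$ with time at least $t$ and $y\le y_*$. Then, for $z>-T$,*
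$$
\Phi(t,x)-z\le W_\epsilon(t,x,z)\le\max\{\Phi(t,x)-z,\ d(y_*-m),\ -dm\}. \tag{15}
$$
*A sampled state feedback guarantees the upper bound, up to any prescribed error, against all disturbance signals.*

*Proof. Lower bound.* Let Player B use $b\equiv b^-$. Then $y$ decreases under every control, so (14) holds along the trajectory and the right side of (13) is nonnegative. Since $\Phi(T,\cdot)=0$, this gives $\int_t^Th_\epsilon\,ds\ge\Phi(t,x)$. If $\tau\ge T_2$, the budget term of (2) is therefore at least $\Phi-z$, by (11). If $\tau\le T_2$, then $g\ge2T>\Phi-z$.

*Upper bound.* Use a relay with sampling period $t_s$: at each sampling instant, select $a^+$ if $y<y_*$ and $a^-$ otherwise. Against a nonanticipative strategy, this defines a control one interval at a time. By (8), $y\le y_*+Vt_s$ throughout.

Take any sequence of periods tending to zero and any sequence of disturbance signals. Along a subsequence, the inputs converge weak-$*$ and the trajectories converge uniformly. The limit solves (1) with the limiting inputs, because $f$ is affine in them. It satisfies $y\le y_*$. We show that (13) is nonpositive along it.

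On the relatively open set of times where $y<y_*$, the limiting control is $a^+$ almost everywhere. The claim follows there from $\sigma_{K_j}\ge0$.

On the set of times where $y=y_*$, we have $\dot y=0$ almost everywhere. Put
$$
P_a=\sum_i\omega_{G_i}(1-a_i),\qquad P_b=\sum_j\omega_{K_j}(1+b_j).
$$
Each is a nonnegative difference of two values of $v$, and so lies in $[0,2V]$. The equation $\dot y=0$ gives $P_b-P_a=-v(x,a^+,b^-)\ge1/2$. By (12) and (14), the right side of (13) is at most
$$
-(I^--I^+)(P_b-P_a)+\rho(I^-+I^+)(P_a+P_b)\le-\tfrac12(I^--I^+)+4V\rho(I^-+I^+)\le0.
$$

Thus $\int_t^Th_\epsilon\,ds\le\Phi(t,x)$ along the limit. Taking $\tau=T$ and using (11), its payoff is at most the right side of (15). The regularized payoff is continuous under uniform convergence, and the sequences were arbitrary. The relay therefore achieves this bound in the limit $t_s\to0$, uniformly over disturbance signals. ∎

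Return to the given profile, and choose $\xi\in(0,1]$ with $\varphi(\xi)\le\theta+\rho$. Define
$$
\mathcal G=\big\{(t,x)\in\mathcal D:\ y<\min\{u(t)+\xi\bar\epsilon,\ 3m/2\}\big\}.
$$
For $t\le L$, this region extends strictly above the soft limit.

**Lemma 2.** *The following hold on $\mathcal G$.*

1. *Condition (14) is satisfied.*
2. *If $t\le T_1$, then $I^->0$ and $\Phi\ge m/(4M)$.*
3. *If $t\le L$ and $y\ge-m$, then $|\Phi-\kappa(S-t-y)|\le\eta L$. This estimate holds for every profile.*

*Proof.* For a point of $\mathcal G$ with $t\le T_1$, the monotonicity of $Y$ gives
$$
\ell(T_1)-Y(T_1)\ge2m-\rho L-3m/2\ge m/3. \tag{16}
$$

1) If $y\le u(t)-\bar\epsilon$, then $I^+=0$. Otherwise $u(t)<2m$ and $y>-2\rho L$. By (10), $t<L+m$ and $\ell(t)-y\le-\bar\epsilon$. In view of (16), $\ell-Y$ then traverses all of $[-\bar\epsilon,\bar\epsilon]$ before $T_1$. Changing variables in the two integrals gives
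$$
I^-\ge\frac1{1/\kappa+\rho}\ge\kappa-\rho,\qquad I^+\le\frac{\varphi(\xi)}{1-\rho}\le\theta+3\rho.
$$
Therefore
$$
(1-8V\rho)I^--(1+8V\rho)I^+\ge\eta-4\rho-16V\rho>0,
$$
which is (14).

2) After $T_1$, the function $\ell-Y$ falls from at least $m/3$ to below $-\bar\epsilon$, so $I^->0$. It falls at rate at most $M$. It therefore remains above $\bar\epsilon$, where $h_\epsilon=1$, for at least $m/(4M)$ time units.

3) For $s\in[t,T_1]$, the function $\ell(s)-Y(s)$ differs from
$$
(S-t-y)-(T_1-s)/\kappa
$$
by at most $|\bar r|+\rho T\le3\rho L$. It increases from at most $-m$ to at least $m/3$. The times $s_\pm$ at which it equals $\pm\bar\epsilon$ thus satisfy
$$
|T_1-s_\pm-\kappa(S-t-y)|\le4\rho L.
$$
The contribution of the lower limit to $\Phi$ over $[t,T_1]$ lies between $T_1-s_+$ and $T_1-s_-$. Its later contribution is at most $T_2-T_1=\rho L$. The upper limit contributes at most $2\bar\epsilon/(1-\rho)\le4\rho L$. The total error is at most $9\rho L\le\eta L$. ∎

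Since $u$ is nondecreasing, Lemma 2 shows that Lemma 1 applies at every point of $\mathcal G$. Consider the open set
$$
\Omega=\big\{(t,x,z):\ (t,x)\in\mathcal G,\ \ 0<t<T_1,\ \ z>-T,\ \ \Phi-z>d\max\{y-m,-m\}\big\}.
$$
On $\Omega$, we have $W_\epsilon=\Phi-z$, and every $\sigma_X$ is positive. Hence
$$
\text{every point of }\Omega\text{ is regular, and the gradient selects }a^+\text{ and }b^-\text{ there.} \tag{17}
$$

### C. Proof of Theorem 1

Let
$$
\mathcal U=\{(t,x)\in\mathcal D:\ 0<t<\eta L,\ \ -\eta L<y<-\eta L/2\}.
$$
This is a nonempty open subset of $\mathcal G$.

**1)** Wherever $y\le-\eta L/2$, we have $y\le u-\bar\epsilon$, so $I^+=0$ for every profile. Thus Lemma 1 applies on $\mathcal U$ to each of $\varphi$, $\varphi^-$, and $\varphi^+$. For each of them, Lemma 2 gives
$$
-5\eta L\le\Phi-Q\le-\eta L\qquad\text{on }\mathcal U. \tag{18}
$$
Since $dm\ge10\eta L$, each of the three regularized values equals its own $\Phi-Q$.

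The three running costs differ along $\psi$ only when $|\ell-Y|\le\bar\epsilon$. This occurs during two crossings, with total duration at most $8\bar\epsilon$. By (3), it follows that $W\le-\eta L$ and $|W-W_\epsilon|\le8\epsilon/d$.

Apply the relay of Lemma 1 with the inner ramp. For a small sampling period, it makes the payoff negative against every disturbance signal. The inner ramp dominates the indicator, so the relay completes the original task.

**2)** Consider a gradient trajectory from $(t_0,x_0)\in\mathcal U$ under $b\equiv b^0$. Define
$$
\underline y(s)=\min\{y(t_0)+\gamma(s-t_0),\ \bar r+\xi\bar\epsilon/2\}.
$$
For $s\in[t_1,L]$, we have $\underline y(s)=\bar r+\xi\bar\epsilon/2>u(s)$. We claim that $y\ge\underline y$ on $[t_0,L]$.

Let $[t_0,s_*]$ be the largest subinterval on which the claim holds, and suppose that $s_*<L$. Then $y(s_*)=\underline y(s_*)\in[-\eta L,2\rho L]$, so the point lies in $\mathcal G$. Moreover, $\nu(s_*)\ge s_*-t_1$. If $z(s_*)\le0$, then $\Phi-z\ge0$ at this point. Otherwise, (5) and Lemma 2 give
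$$
\begin{aligned}
\Phi-z&\ge\kappa(S-s_*)-2\eta L-Q+\theta(s_*-t_1)\\
&=-\eta s_*-\theta t_1-5\eta L\ \ge\ -9\eta L/\gamma.
\end{aligned}
$$
On the other hand,
$$
d\max\{y-m,-m\}\le-d(m-2\rho L)<-9\eta L/\gamma.
$$
Also $z\ge Q-T>-T$. In both cases, then, the augmented state at $s_*$ lies in $\Omega$. By (17) and (8), $\dot y\ge\gamma$ almost everywhere on a right neighborhood of $s_*$. This contradicts the maximality of $s_*$.

The trajectory therefore violates the soft constraint throughout $[t_1,L]$. By (7), this interval is longer than $(1-\lambda)T$. By (11), it precedes any visit to the target.

**3)** Suppose that the trajectory is exactly monitored. Since $\nu(L)>Q$, we have $z(s)\le0$ for all $s\ge L$. Put
$$
\chi=\min\Big\{\frac m2,\ \frac{m}{4dM}\Big\}.
$$
By Lemma 2, a point with $(s,x)\in\mathcal D$ lies in $\Omega$ whenever
$$
L\le s<T_1,\qquad -T<z\le0,\qquad y<\min\{u(s)+\xi\bar\epsilon,\ m+\chi\}.
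$$
Extend the barrier by $\underline y(s)=\bar r+\xi\bar\epsilon/2+\gamma(s-L)$ for $s\ge L$. It stays below $u(s)+\xi\bar\epsilon$, because $M>\gamma$. It reaches $m+\chi$ before time $L+2m/\gamma<T_1$.

The contact argument of part 2) shows that $y\ge\underline y$ until the barrier reaches that height. Hence $c_1\ge d\chi$ at some time before $T_1$. The theorem follows with $\zeta=\min\{\eta L,d\chi\}$ and $C=8/d$. ∎

### D. Proof of Proposition 1

As long as the trajectory coincides with $\psi$, it has $y<0$ and lies in $\mathcal G$. With the regularized monitor, $\Phi-z$ is constant along $\psi$. The exact monitor changes this quantity by at most $8\bar\epsilon$. By (18), neither monitor reaches zero, and $\Phi-z\ge-6\eta L>-dm$.

The augmented state therefore remains in $\Omega$. By (17), the trajectory follows $\psi$ up to time $T_1$.

After $T_1$, every trajectory in $\mathcal D$ accumulates at most $\rho L$ units of violation time, by (11). The total is thus at most
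$$
Q-\eta L+8\bar\epsilon+\rho L<Q.
$$
On $[T_1,T]$, the coordinate $y$ rises by at most $2V\rho L<m$, so the hard constraint holds. By (11), the state lies in both the target and the soft set at time $T$. ∎

### E. Proof of Theorem 2

**1)** Monotonicity of the profile gives $\theta\,\mathbf 1_{\{c_2>0\}}\le h_\epsilon$. Integrating up to the completion time yields $\theta\nu(\tau)\le Q$.

**2)** Let $W^r$ and $W_\epsilon^{+,r}$ denote the values at $(t,x,Q)$ for offset $r$. We have
$$
\mathbf 1_{\{c_2>r\}}\le\varphi^+\big((c_2-r)/\epsilon\big)\le\mathbf 1_{\{c_2>r-\epsilon\}},
$$
and the terminal term $c_2-r$ decreases with $r$. Hence $W^r\le W_\epsilon^{+,r}\le W^{r-\epsilon}$. The function $r\mapsto W^r$ is finite and nonincreasing, so it has a finite derivative at almost every $r$. At each such offset, $W^{r-\epsilon}-W^r=O(\epsilon)$. ∎

### F. Proof of Proposition 2

For a member of the family, let
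$$
j(r)=\int_t^\tau\varphi^-\big((c_2-r)/\epsilon\big)\,ds,
$$
and let $U(r)$ be the infimum of $j(r)$ over the family. The function $U$ is Lipschitz and nonincreasing, with values in $[0,T]$. Thus $E_\epsilon=\epsilon|U'|$ has integral at most $\epsilon T$.

Fix an offset $r$ at which $U$ is differentiable, and fix a minimizer. Let $\mu$ be the time that it spends in $\{0<c_2-r\le\epsilon\}$. By dominated convergence, the right derivative of its cost $j$ at $r$ is $-\mu/\epsilon$. Since $U\le j$ with equality at $r$, we get $U'(r)\le-\mu/\epsilon$, that is, $\mu\le E_\epsilon(r)$.

The violation time of the minimizer is at most $j(r)+\mu=U(r)+\mu$. The outer ramp lies below the indicator, so $U(r)$ is at most the infimum of the violation times. ∎

## References

[1] C. E. Mballo, D. Lee, and C. J. Tomlin, "A Hamilton-Jacobi reachability framework with soft constraints for safety-critical systems," arXiv:2510.24933, 2025.

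[2] J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, "Reach-avoid problems with time-varying dynamics, targets and constraints," in *Proc. Hybrid Systems: Computation and Control*, 2015.

[3] C. E. Mballo, B. L. Ferguson, I. Jang, D. Lee, and C. J. Tomlin, "Characterization and analysis of emergency landing flight envelopes with graded safety specifications," arXiv:2606.05350, 2026.

[4] D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert, "An update to the level set theorems in Hamilton-Jacobi reachability analysis," arXiv:2607.17435, 2026.

[5] L. Doyen and P. Saint-Pierre, "Scale of viability and minimal time of crisis," *Set-Valued Analysis*, vol. 5, 1997.

[6] T. Bayen and A. Rapaport, "About Moreau–Yosida regularization of the minimal time crisis problem," *Journal of Convex Analysis*, vol. 23, 2016.

[7] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

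[8] P. Braun, T. L. Molloy, G. Barkai, and I. Shames, "From open-loop representations to closed-loop feedback implementations in differential games: A numerical case study," arXiv:2605.04768, 2026.

[9] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, 2002.
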